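# No Almost-Linear FPTAS for Restricted Shortest Path with Time-Dependent Delay Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $O(mn/\varepsilon)$ approximation scheme of Ergun, Sinha and Zhang for Restricted Shortest Path on acyclic graphs also works when delays are first-in-first-out functions of time, given by an oracle. We prove unconditional lower bounds on the number of oracle calls in this setting. Our main result is that no scheme, even a randomized one with bounded error, makes only $m^{1+o(1)}\varepsilon^{-O(1)}$ calls. For algorithms that never err, the complexity on simple acyclic graphs is $\Theta(\frac{n^2}{\varepsilon}\lg(1+\frac mn))$ when $m\ge n$ and $2^{-\sqrt n}\le\varepsilon\le1$. Among such algorithms, the bound $O(mn/\varepsilon)$ is therefore optimal on sparse graphs. The lower bounds do not apply to algorithms that assume constant delays.

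**Key words:** Approximation algorithm, lower bound, query complexity.

## 1 Introduction

We study the Restricted Shortest Path problem (RSP) with time-dependent delays. The input is a directed graph with $n$ nodes and $m$ edges, two nodes $s,t$, and a deadline $D$. An edge $e$ has a positive integer cost $c_e$ and an *arrival function* $a_e$ on the nonnegative integers: entering $e$ at time $\tau$ means leaving it at time $a_e(\tau)>\tau$. Each $a_e$ is nondecreasing, which is the usual first-in-first-out assumption [14]. A path is *feasible* if it leaves $s$ at time 0 and reaches $t$ by time $D$. We assume that one exists and write $OPT$ for the least cost of one. The goal is a feasible path of cost at most $(1+\varepsilon)OPT$. An algorithm learns the arrival functions through *probes*, each of which returns one value $a_e(\tau)$. It is given the rest of the input.

Classical RSP is the case $a_e(\tau)=\tau+d_e$. For acyclic graphs, Ergun, Sinha and Zhang [8] gave a fully polynomial time approximation scheme (FPTAS) that runs in $O(mn/\varepsilon)$ time. Like its predecessors [10, 13], it uses delays only to extend a path by an edge and to keep the earlier of two arrivals. It therefore handles congestion and timetables within the same bound. For constant delays, Ashvinkumar [3] recently obtained near-linear time when the deadline may also be exceeded by a factor $1+\varepsilon$. We ask how far the bound of [8] can be improved without giving up its generality.

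We give three answers, all on acyclic graphs.

- For every $b\ge0$ there is a $\gamma>0$ such that bounded-error algorithms need $\Omega(m^{1+\gamma}/\varepsilon^b)$ probes on a family of sparse instances with $\varepsilon=\Theta(n^{-\gamma})$ (Theorem 9). Hence there is no almost-linear FPTAS.
- For $2^{-\sqrt n}\le\varepsilon\le1/n$, bounded-error algorithms need $\Omega(n^{3/2}/(\varepsilon\lg^2(1/\varepsilon)))$ probes on sparse graphs (Theorem 10). So the factor $n$ in $mn/\varepsilon$ cannot be reduced below $n^{1/2-o(1)}$.
- For $m\ge n$ and $2^{-\sqrt n}\le\varepsilon\le1$, algorithms that never err need $\Theta(\frac{n^2}{\varepsilon}\lg(1+\frac mn))$ probes on simple graphs (Theorem 4).

All three lower bounds remain true when the deadline may be exceeded. They allow unlimited computation between probes.

## 2 A Test Procedure

We first give the upper bound against which the lower bounds are measured. As in [8], a *$(V,\delta)$-test* outputs one of the statements "$OPT>V$" and "$OPT\le(1+\delta)V$", and the statement must be true. Let $G$ be acyclic, with every node and edge on some $s$-$t$ path. Define

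$$\Phi(G)=\min\Big\{\sum_e 1/w_e\;:\;w>0,\ \ w(P)\le1\text{ for every $s$-$t$ path }P\Big\}.$$

Here $w_e$ is the share of the rounding error allotted to $e$. Note that $m\le\Phi(G)\le mn$.

Figure 1 combines the test of [8] with the edge frequencies of Ashvinkumar, Bernstein and Karczmarz [4]. It takes positive integers $\ell_e$ and $L$ with $\ell(P)\le L$ for all $s$-$t$ paths $P$. We put $a_e(\infty)=\infty$.

> $SPARSE\text{-}TEST(V,\delta)$
> COMMENT: probes edge $e$ once per $\ell_e$ table entries
>
> 1. set $K=\lfloor L/\delta\rfloor$, and $\hat c_e=\lfloor c_eL/(\delta V)\rfloor$ for all $e$
> 2. for $0\le c\le K$, set $g_s(c)=0$, and $g_j(c)=\infty$ for $j\ne s$
> 3. for each $j\neq s$ in topological order
>    - for each edge $e=ij$ and each multiple $x$ of $\ell_e$ in $[0,K-\hat c_e]$, lower $g_j(x+\hat c_e)$ to $a_e(g_i(\min\{x+\ell_e-1,K\}))$ if that is smaller
>    - for $c=1,\dots,K$, set $g_j(c)=\min\{g_j(c),g_j(c-1)\}$
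> 4. if $g_t(K)\le D$ output $OPT\le(1+\delta)V$, else output $OPT>V$

Figure 1: A test with few probes.

**Lemma 1** *SPARSE-TEST is a $(V,\delta)$-test. For suitable $\ell$ and $L$ it makes at most $m+2\Phi(G)/\delta$ probes. On simple graphs it can be run in $O(m+\frac{n^2}{\delta}\lg(1+\frac mn))$ time.*

**Proof:** Two facts follow by induction along the topological order.

(a) If $P$ is an $s$-$j$ path with $\hat c(P)\le K$, then $g_j(\hat c(P))$ is at most the arrival time of $P$. For $P=P'e$, use the largest multiple $x\le\hat c(P')$ of $\ell_e$.

(b) Each finite $g_j(c)$ is the arrival time of a path $P$ of cost at most $(c+\ell(P))\delta V/L$. Indeed, edge $e$ loses at most $\ell_e-1$ units in the lookup and less than one unit in scaling.

By (a), $OPT\le V$ implies $g_t(K)\le D$. By (b), $g_t(K)\le D$ implies $OPT\le(1+\delta)V$.

There are at most $m+\frac1\delta\sum_eL/\ell_e$ probes. For the first bound take an optimal $w$, a large $L$, and $\ell_e=\lfloor Lw_e\rfloor$. For the second, number the nodes topologically and take $L=n$ and $\ell_{ij}=j-i$, as in [4]. A node of in-degree $d$ contributes at most $1+\frac12+\dots+\frac1d\le\lg(1+d)$ to $\sum_e1/\ell_e$. By concavity the sum is at most $n\lg(1+m/n)$. □

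## 3 Lower Bounds and Analysis

After reviewing earlier work, we treat algorithms that never err by changing the delays wherever they were not probed. This argument fails against algorithms that may sample. For those we take three steps.

**Step 1.** Encode a formula of sums and maxima in a timetable, so that a probe reveals at most one input bit.

**Step 2.** Construct two distributions of the bits that are hard to tell apart.

**Step 3.** Show that the value of the formula, and hence $OPT$, separates them.

### 3.1 Earlier Results

For constant delays, Xue et al. [16] and Holzmüller [11] approach or match $O(mn/\varepsilon)$ on graphs with cycles. The frequency method of [4] gives $\tilde O(n^2/\varepsilon)$ time on acyclic graphs with one criterion exact. The bicriteria scheme of [3] takes $\tilde O(m\lg(nW)/\varepsilon^9)$ time for aspect ratio $W$. Oracle access to monotone functions is also the setting of the FPTAS framework of Halman et al. [9].

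The running-time lower bounds for RSP that we know of concern exact solutions and are conditional [1, 12]. The hypotheses used in [12] have since been refuted [2]. Unconditional bounds are known for exact shortest paths computed by edge relaxations [5]. Raat et al. [15] give quantum lower bounds for trees with maximum, minimum and averaging nodes, with a fixed power of $1/\varepsilon$. We need a classical bound that exceeds every fixed power.

We borrow two general ideas. Ben-David and Blais [7] measure hardness by the divergence gained per query. Behnezhad, Roghani and Rubinstein [6] hide a planted structure recursively among similar ones. We also use the following lemma, whose first part is from [13] and whose second part is from the proof of Lemma 5 in [8]. Those arguments access the delays only through the calls mentioned.

**Lemma 2** *Bounds $LB\le OPT\le UB\le nLB$ can be found by sorting the edges by cost and making $O(\lg m)$ earliest-arrival computations. A further $O(\lg\lg n)$ tests, with parameters $\delta_i\le n$ and $\sum_i1/\delta_i=O(1)$, achieve $UB\le2LB$.*

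### 3.2 Algorithms That Never Err

Fix $G$ as in Section 2, an optimal $w$, and $\delta>0$. Let $V\ge1$ be the least power of two with $\delta Vw_e\ge1$ for all $e$, and let $Y=\lfloor(1+\delta)V\rfloor+1$. Give edge $e$ the *price*

$$p_e=\lceil8\delta Vw_e\rceil\le9\delta Vw_e.$$

Attach a path before $s$ with prices $1,2,4,\dots,V/2$, and a path after $t$ with prices $1,2,4,\dots,2^{\lfloor\lg Y\rfloor}$. Their outer ends are the new source and target. Since $1/w_e\le mn$, this adds $r=O(\lg(mn)+|\lg\delta|)$ edges.

Choose integers $T_v$, zero at the source, with $T_v-T_u\ge2p_e+2$ for every edge $e=uv$. Replace each $e$ by two copies. The *slow* copy has cost 0 and delay $T_v-T_u$. The *fast* copy has cost $p_e$ and delay $T_v-T_u-p_e$. Call this graph $G^+$. We remove zero costs and parallel edges below.

A path that reaches $v$ at time $\tau$ has *lead* $T_v-\tau$. Set the deadline so that feasibility means a final lead of at least $Y$. Lead equals cost along every path, so $OPT=Y>(1+\delta)V$.

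**Lemma 3** *On this instance, every terminating run of a $(V,\delta)$-test that never errs makes at least $\Phi(G)/(36\delta)$ probes.*

**Proof:** The run outputs $OPT>V$. For an edge $e$ of $G$, let $I_e$ be the set of leads at which either copy was probed. Define a second instance in which both copies of $e$ first raise the lead $y$ to

$$\mathrm{up}_e(y)=\min\big(\{y'\in I_e:y'\ge y\}\cup\{y+p_e\}\big).$$

This map is nondecreasing and fixes $I_e$, and all delays stay positive. The second instance is thus valid and gives the same answers to all probes, so its optimum also exceeds $V$.

For $0\le c<V$, let $y_v(c)$ be the largest lead attainable at $v$ with cost at most $c$ in the second instance. Then $y_s(c)=c$. For an edge $e=uv$ of $G$ put $z(c)=\mathrm{up}_e(y_u(c))$. The slow copy gives $y_v(c)\ge z(c)\ge y_u(c)$. We claim that

$$y_v(c)\ge y_u(c)+p_e\quad\text{for all but at most }|I_e|\,p_e\text{ values of }c. \tag{1}$$

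If $z(c)\notin I_e$, then $z(c)=y_u(c)+p_e$. Otherwise $c$ lies in one of at most $|I_e|$ intervals on which $z$ is constant. Unless $c$ is among the first $p_e$ points of its interval, $z(c-p_e)=z(c)$, and the fast copy gives $y_v(c)\ge z(c)+p_e$. This proves (1).

Let $U=\{e:|I_e|p_e\le V/2\}$. Suppose that an $s$-$t$ path $P$ has $w(P\cap U)\ge1/2$. By (1), the average of $y_t(c)-c$ over $c$ is at least $\sum_{e\in P\cap U}p_e/2\ge2\delta V$. Take a $c$ that attains at least the average, and spend $V-c$ on the path after $t$. The total cost is at most $V$ and the lead is at least $V+2\delta V\ge Y$, a contradiction.

Hence, for every $x>0$, the weights $w_e(1+x[e\in U])/(1+x/2)$ are admissible in the definition of $\Phi=\Phi(G)$. With $\Phi_U=\sum_{e\in U}1/w_e$, optimality gives

$$\Big(1+\frac x2\Big)\Big(\Phi-\frac{x}{1+x}\Phi_U\Big)\ge\Phi .$$

Letting $x\to0$ yields $\Phi_U\le\Phi/2$. Every $e\notin U$ has $|I_e|>V/(2p_e)\ge1/(18\delta w_e)$. Summing over these edges proves the lemma. □

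Giving each of the three parts of $G^+$ a third of the weight shows that $\Phi(G^+)\le6(\Phi(G)+r^2)$. So for $\delta\le1$, Lemmas 1 and 3 agree up to a constant on each individual graph $G^+$ with $\Phi(G)\ge r^2$.

To remove parallel edges when $G$ is simple, send all fast edges into $v$ through a new node $v'$. The edge $v'v$ has cost 0 and takes over one unit of their delay. To remove zero costs, replace each cost $c$ by $Cc+1$, and replace $V$ by $CV$ plus the number of nodes. For large $C$ the proof is unaffected.

**Theorem 4** *Let $n\le m\le\binom n2$ and $2^{-\sqrt n}\le\varepsilon\le1$. On simple acyclic graphs with at most $n$ nodes and $m$ edges, the probe complexity of deterministic or zero-error $(1+\varepsilon)$-approximation is $\Theta(\frac{n^2}{\varepsilon}\lg(1+\frac mn))$. The upper bound holds for running time too. The lower bound, with $\delta$ in place of $\varepsilon$, also holds for $(V,\delta)$-tests with $2^{-\sqrt n}\le\delta\le n$.*

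**Proof:** For the upper bound, apply Lemma 2 with the test of Lemma 1. Then fill the table once more with $V=UB$ and $\delta=\varepsilon/2$, and take the least $c$ with $g_t(c)\le D$. By facts (a) and (b), its path costs at most $OPT+\delta V\le(1+\varepsilon)OPT$. The additive term $O(m\lg n)$ is absorbed because $m\le n^2$.

A $(1+\delta)$-approximation yields a $(V,\delta)$-test, so it remains to bound tests. Let $n'=\lfloor n/10\rfloor$ and $d=\min\{\lfloor m/n\rfloor,\lfloor n'/2\rfloor\}$. Let $G$ have nodes $s=1,\dots,n'=t$ and all edges $ij$ with $1\le j-i\le d$. The $n'-\ell$ edges with $j-i=\ell$ are covered by $\ell$ paths from $s$ to $t$, so their total weight is at most $\ell$. By the Cauchy–Schwarz inequality,

$$\Phi(G)\ge\sum_{\ell\le d}(n'-\ell)^2/\ell=\Omega(n^2\lg(1+m/n)).$$

For large $n$, the simple version of $G^+$ has at most $n$ nodes and $m$ edges. Now apply Lemma 3. □

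In particular, for $m=O(n)$ the coarse $O(mn/\delta)$ tests on which [8] relies are optimal among tests that never err.

### 3.3 Hiding a Formula in a Timetable

Fix integers $A_j\ge2$ and $M_j\ge1$ for $1\le j\le k$. Let $F_0$ be one bit. Let $F_j$ be a sum of $M_j$ terms, each the maximum of $A_j$ copies of $F_{j-1}$. All copies use disjoint bits. We lay out the sums along the graph and the maxima along the time axis.

**The graph.** A *stage* is a bundle of parallel edges. The chain $X_0$ is a single *bit stage*, consisting of a *toll* edge and a *free* edge. The chain $X_j$ consists of $M_j$ repetitions of the following: a stage that *opens* level $j$, a copy of $X_{j-1}$, and a stage that *closes* level $j$. The opening and closing stages have edges numbered $0,\dots,A_j-1$. Our graph is $X_k$, running from $s$ to $t$.

A *slot* at node $v$ is a sequence $x$ of digits $x_j\in\{0,\dots,A_j-1\}$, one for each level that is open at $v$. Edges act on slots as follows.

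- Opening edge $a$ *serves* every slot and appends the digit $a$.
- Closing edge $a$ serves the slots whose last digit is $a$ and deletes that digit.
- Both edges of a bit stage serve every slot and leave it unchanged.

The pairs (bit stage, slot) correspond to the bits of $F_k$. A *route* is a path on which each edge serves the current slot. Let $\Psi_v(x)$ be the least number of zero bits met by a route from slot $x$ at $v$ to $t$. Then $\Psi_s(\emptyset)=M_1\cdots M_k-F_k$.

**The timetable.** Fix integers $h_j\ge2$ with $h_j>\sum_{i<j}(A_i-1)h_i$. Let $y(x)=\sum_jx_jh_j$. Slot $x$ at $v$ stands for the time $T_v-y(x)$. Here $T_s=0$, consecutive values of $T$ differ by more than $1+\max y$, and $D=T_t$.

An edge entered at time $\tau$ waits for the first slot at or after $\tau$ that it serves, and arrives at the time of the resulting slot. There is one exception: a free edge is one unit *late* if the bit of that slot is 0. If no served slot remains, the edge arrives at time $\max\{\tau,D\}+2$.

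An edge $e$ changes $y$ by a fixed amount $\Delta_e$, and distinct slots have distinct integer times. The arrival functions are therefore nondecreasing. Each probe depends on at most one bit.

**The costs.** At level $j$, opening edge $a$ costs $ah_j$ and closing edge $a$ costs $(A_j-1-a)h_j$. A toll edge costs 1 and a free edge costs 0. Finally, subdivide every edge, giving its second half delay 1 and cost 0, and add 1 to the cost of both halves. The graph is now simple, has positive costs, and satisfies $m\le2n$ and $n=\Theta(\sum_jA_jM_j\cdots M_k)$. We continue to treat the two halves as one edge. Put

$$H=\sum_jA_jh_jM_j\cdots M_k .$$

**Lemma 5** *There is a number $C\le3H$, independent of the bits, such that $OPT=C-F_k$ whenever*

$$|\Psi_v(x)-\Psi_v(x')|<|y(x)-y(x')|\quad\text{for all $v$ and all slots $x\ne x'$ at $v$.} \tag{2}$$

**Proof:** The cost of an $s$-$t$ path is $C_0+\sum_e(\Delta_e+[e\text{ is a toll edge}])$. Here $C_0$ is $\sum_j(A_j-1)h_jM_j\cdots M_k$ plus twice the number of stages. Let $C=C_0+M_1\cdots M_k$. There are at most $3\sum_jM_j\cdots M_k$ stages, so $C\le3H$.

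Take a best route, using toll edges at zero bits and free edges elsewhere. It is feasible and has $\sum_e\Delta_e=0$, so it costs $C_0+\Psi_s(\emptyset)=C-F_k$.

Conversely, let $f_v=\Psi_v-y$. By (2), moving to a later slot at $v$ increases $f_v$ by at least 1. Consider an edge $e=uv$ of a feasible path. Let it use slot $x$, with resulting slot $x^+$, and let the next edge use slot $x'$ (at $t$ take $x'=\emptyset$). Then $x'$ is no earlier than $x^+$, and is strictly later if $e$ is late. A zero bit causes either a toll or lateness, so

$$f_u(x)\le f_v(x^+)+\Delta_e+[\text{toll}]+[\text{late}]\le f_v(x')+\Delta_e+[\text{toll}].$$

Summing along the path shows that its cost is at least $C_0+\Psi_s(\emptyset)$. □

### 3.4 Ruling Out an Almost-Linear Scheme

A deterministic decision tree that reads bits ends with a partial assignment $\pi$. For a distribution $\alpha$ of full support, let $\alpha(\pi)$ be the probability of agreeing with $\pi$. For a given tree write

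$$KL(\alpha\|\alpha')=\mathbf E_\alpha\ln\frac{\alpha(\pi)}{\alpha'(\pi)},\qquad q(\alpha)=\mathbf E_\alpha|\pi|.$$

The likelihood ratio $\alpha'(\pi)/\alpha(\pi)$ has mean 1 under $\alpha$. Thus $KL(\alpha\|\alpha')=\mathbf E_\alpha\varphi(\alpha'(\pi)/\alpha(\pi))$, where $\varphi(z)=z-1-\ln z$. We use two standard facts.

**(F1)** Suppose a randomized algorithm reads at most $q$ bits and recognizes each of $\alpha,\alpha'$ with probability at least $0.65$. Then some tree of depth at most $q$ has $KL(\alpha\|\alpha')\ge1/6$. This follows by fixing the coins and applying Pinsker's inequality.

**(F2)** Suppose a function $f$ satisfies $\mathbf E_\alpha f(\pi)\le\rho\,\mathbf E_\alpha|\pi|$ for every tree. Then every tree on several independent samples of $\alpha$ satisfies $\mathbf E\sum_rf(\pi_r)\le\rho\,\mathbf E|\pi|$, where $\pi_r$ is the part of $\pi$ in sample $r$. To see this, fix all samples but the $r$th, apply the hypothesis, and sum over $r$.

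**The distributions.** Fix an integer $R\ge4$, and let

$$\eta=1/R,\qquad\beta=\eta\ln(R/2),\qquad B=(1600R)^4.$$

Take $A_j=M_j=B$, and call $F_j/B^j$ the *value* of an input of level $j$. An input of level $j+1$ consists of $B$ *groups*, each made of $B$ *blocks* of level $j$. Its value is the average, over the groups, of the largest block value.

The levels are divided into *phases* of $R$ rounds. After $i<R$ rounds of a phase we have distributions $\nu$ and $\mu$, and if $i>0$ a third distribution $\theta$. At level 0 the bit is 1 with probability $B^{-2}$ under $\nu$ and with probability $1-B^{-2}$ under $\mu$. A round uses the following distributions of a group.

- $\mathcal N$: all blocks are drawn from $\nu$.
- $\mathcal P_\alpha$: one uniformly chosen block is drawn from $\alpha$, and the others from $\nu$.
- $\mathcal S$: each block is drawn independently from $(1-\frac1B)\nu+\frac1B\mu$.

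Form the mixtures

$$\mathcal Q=\frac{i\,\mathcal P_\theta+\mathcal S}{i+1},\qquad\bar{\mathcal N}=(1-\eta)\mathcal N+\eta\mathcal P_\mu,\qquad\bar{\mathcal Q}=(1-\eta)\mathcal Q+\eta\mathcal P_\mu .$$

The new $\nu$, $\mu$ and $\theta$ consist of $B$ independent groups from $\bar{\mathcal N}$, $\mathcal P_\mu$ and $\bar{\mathcal Q}$, respectively. After round $R$, the next phase starts with $(\nu,\theta)$ in the role of $(\nu,\mu)$.

The idea is as follows. Hiding one block among $B$ makes each level $B$ times harder, but this only matches the growth of the graph. The gain comes from the decoy groups $\mathcal P_\mu$ in $\bar{\mathcal N}$. They reduce the gap in value by a fraction $\eta$, yet an algorithm needs about $\ln(1/\eta)$ units of evidence to dismiss one. A phase should thus lose a constant factor in the gap and gain a factor of order $\ln R$ in hardness. The next inequality makes this precise.

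**Lemma 6** *Let $\lambda=1-\eta+\eta z$, $\psi(z)=\lambda\varphi(z/\lambda)$ and $\chi(z)=B\varphi(1+\frac{z-1}B)$. Then $\psi$ is convex, and $\psi(z)+\beta\chi(z)\le\varphi(z)$ for all $z>0$.*

**Proof:** We have $\psi''=(1-\eta)^2/(z^2\lambda)>0$. The function $\varphi-\psi-\beta\chi$ vanishes at 1, and its derivative is

$$\eta\ln\frac z\lambda+(z-1)\Big(\frac\eta z-\frac{\beta}{B+z-1}\Big).$$

For $z\le R$ both terms have the sign of $z-1$, because $z-\lambda=(1-\eta)(z-1)$ and $\eta/z\ge\eta^2>\beta/(B-1)$. For $z\ge R$ we have $\lambda\le2\eta z$, so the first term is at least $\beta$, while the second exceeds $-\beta$. The minimum is therefore at $z=1$. □

**Lemma 7** *After $u$ phases, at level $k=uR$, every tree satisfies*

$$KL(\nu\|\mu)\le\frac{2\ln B}{B^k}\Big(\frac4{\ln(R/2)}\Big)^uq(\nu).$$

**Proof:** Suppose that after $i$ rounds of a phase every tree satisfies

$$KL(\nu\|\mu)+\beta i\,KL(\nu\|\theta)\le\rho\,q(\nu). \tag{3}$$

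Terms involving $\theta$ are omitted when $i=0$. At level 0, (3) holds with $\rho=2\ln B$. We show that one round gives (3) with $i+1$ and $\rho/((1-\eta)B)$.

Run any tree on one group drawn from $\mathcal N$. For block $r$ let $Z_r=\mu(\pi_r)/\nu(\pi_r)$ and $Z'_r=\theta(\pi_r)/\nu(\pi_r)$. Let $Z$ and $Z'$ be their averages over $r$. Relative to $\mathcal N$, the likelihood ratios of $\mathcal P_\mu$, $\mathcal P_\theta$, $\bar{\mathcal N}$ and $\mathcal S$ are $Z$, $Z'$, $1-\eta+\eta Z$ and $\prod_r(1+\frac{Z_r-1}B)$. Every $Z_r$ and $Z'_r$ has mean 1. By convexity,

$$\begin{aligned}
KL(\bar{\mathcal N}\|\mathcal P_\mu)&=\mathbf E\psi(Z)\le\tfrac1B\textstyle\sum_r\mathbf E\psi(Z_r),\\
KL(\mathcal N\|\mathcal S)&=\tfrac1B\textstyle\sum_r\mathbf E\chi(Z_r),\\
KL(\mathcal N\|\mathcal P_\theta)&=\mathbf E\varphi(Z')\le\tfrac1B\textstyle\sum_r\mathbf E\varphi(Z'_r).
\end{aligned}$$

Joint convexity of $KL$ gives

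$$(i+1)KL(\bar{\mathcal N}\|\bar{\mathcal Q})\le(i+1)KL(\mathcal N\|\mathcal Q)\le KL(\mathcal N\|\mathcal S)+i\,KL(\mathcal N\|\mathcal P_\theta).$$

Consequently,

$$\begin{aligned}
KL(\bar{\mathcal N}\|\mathcal P_\mu)+\beta(i+1)KL(\bar{\mathcal N}\|\bar{\mathcal Q})
&\le\frac1B\sum_r\mathbf E\big[\varphi(Z_r)+\beta i\,\varphi(Z'_r)\big]\\
&\le\frac\rho B\,q(\mathcal N)\\
&\le\frac{\rho}{(1-\eta)B}\,q(\bar{\mathcal N}).
\end{aligned}$$

The first step uses Lemma 6. The second is (F2) applied to (3). The third holds because $\bar{\mathcal N}\ge(1-\eta)\mathcal N$. Logarithms of likelihood ratios add over independent groups, so a second application of (F2), now with $\alpha=\bar{\mathcal N}$, completes the round.

After $R$ rounds, drop the first term of (3) and divide by $\beta R=\ln(R/2)$. Since $(1-\eta)^R\ge1/4$, the phase has multiplied $\rho$ by at most $4B^{-R}/\ln(R/2)$. □

**Lemma 8** *After $u$ phases, the mean value under $\mu$ exceeds the mean value under $\nu$ by some $\Gamma\ge8^{-u}/2$. Under each distribution, the value is within $\Gamma/4$ of its mean with probability at least $0.99$.*

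**Proof:** At any level, measure values from their mean under $\nu$. Let the means under $\mu$ and $\theta$ be $\Gamma$ and $\omega\Gamma$. Put $\kappa=1-(1-1/B)^B\in[0.63,0.64]$. We maintain $\Gamma>0$ and two further properties.

(i) Under each of the distributions, the deviation of the value from its mean has $L_4$ norm at most $16\Gamma/\sqrt B$.

(ii) After $i\ge1$ rounds of a phase, $|\omega-\kappa|\le i\eta/20$. In particular $0.58\le\omega\le0.69$.

At level 0 we have $\Gamma\ge1/2$, and the norm in (i) is at most $1/\sqrt B$.

Consider one group, and condition on which distribution each block is drawn from. The largest block value differs from the largest block mean by at most the largest of $B$ deviations. By (i), this difference has $L_4$ norm at most $B^{1/4}\cdot16\Gamma/\sqrt B=\eta\Gamma/100$. The largest block mean lies in $[0,\Gamma]$. Its expectation under $\mathcal N$, $\mathcal P_\mu$, $\mathcal P_\theta$ and $\mathcal S$ is $0$, $\Gamma$, $\omega\Gamma$ and $\kappa\Gamma$, respectively. With $\bar\omega=(i\omega+\kappa)/(i+1)$, the new parameters therefore satisfy

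$$\Gamma^+=(1-\eta)(1+e_1)\Gamma,\qquad\omega^+\Gamma^+=(1-\eta)(\bar\omega+e_2)\Gamma,\qquad|e_1|,|e_2|\le\eta/50.$$

Hence $|\omega^+-\bar\omega|=|e_2-\bar\omega e_1|/(1+e_1)\le\eta/20$, which preserves (ii).

The deviation of a group's maximum from its mean has $L_4$ norm at most $2\Gamma$. An average of $B$ independent copies of a centered variable $X$ has fourth moment at most $3\mathbf EX^4/B^2$. So the new deviations have norm at most $3\Gamma/\sqrt B$. Both $\Gamma^+$ and $\omega^+\Gamma^+$ are at least $\Gamma/4$. Thus (i) is preserved, also when a new phase begins.

A whole phase multiplies $\Gamma$ by at least $0.58(1-\eta)^R(1-\eta/50)^R\ge0.58\cdot0.25\cdot0.98>1/8$. Finally, by (i) and Markov's inequality, a deviation above $\Gamma/4$ has probability at most $64^4/B^2<0.01$. □

We now combine Lemmas 5, 7 and 8.

**Theorem 9** *For every $b\ge0$ there are a $\gamma>0$ and an infinite family of simple acyclic graphs with $m\le2n$ such that the following holds with $\varepsilon=\Theta(n^{-\gamma})$. Every randomized algorithm that finds a $(1+\varepsilon)$-approximation with probability at least $2/3$ makes $\Omega(m^{1+\gamma}/\varepsilon^b)$ probes in the worst case. In particular, no FPTAS for time-dependent delays makes only $m^{1+o(1)}\varepsilon^{-O(1)}$ probes.*

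**Proof:** Choose $R$ with $\ln(R/2)\ge4\cdot64^{b+1}$, so that $R$ and $B$ are constants. For large $u$, let $k=uR$, $h_j=(B+1)^j$ and $\varepsilon=64^{-u}$. The graph has $\Theta(B^k)$ nodes and edges, and so $1/\varepsilon=\Theta(n^\gamma)$ with $\gamma=6/(R\lg B)$.

Condition (2) holds for all inputs. Let $j$ be the highest level at which two slots $x,x'$ differ. Then

$$|y(x)-y(x')|\ge h_j-(B-1)\sum_{i<j}h_i>h_j/B>B^{j-1}.$$

Routes from $x$ and $x'$ are in the same slot once level $j$ closes, which happens within $B^{j-1}$ bit stages. Hence $|\Psi_v(x)-\Psi_v(x')|\le B^{j-1}$.

Since $k\le R2^u$ and $(1+1/B)^k\le2^u$, we have $H\le kB^2(B+1)^k\le RB^24^uB^k$. By Lemma 5, the cost of a $(1+\varepsilon)$-approximation determines the value $F_k/B^k$ with error at most

$$3\varepsilon H/B^k\le3RB^216^{-u}.$$

For large $u$ this is below $\Gamma/4$. By Lemma 8, the algorithm then recognizes each of $\nu$ and $\mu$ with probability at least $0.65$, and it reads at most one bit per probe. By (F1) and Lemma 7, its number of probes is at least

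$$\frac{B^k\,64^{(b+1)u}}{12\ln B}=\Omega(m/\varepsilon^{b+1})=\Omega(m^{1+\gamma}/\varepsilon^b).\qquad\square$$

### 3.5 Small Values of $\varepsilon$

The exponent $\gamma$ above is very small. If the dependence on $1/\varepsilon$ is to remain linear, as in [8], a simpler formula gives an explicit exponent.

**Theorem 10** *Let $2^{-\sqrt n}\le\varepsilon\le1/n$. On simple acyclic graphs with at most $n$ nodes and $2n$ edges, finding a $(1+\varepsilon)$-approximation with probability at least $2/3$ takes $\Omega\big(n^{3/2}/(\varepsilon\lg^2(1/\varepsilon))\big)$ probes in the worst case.*

**Proof:** Let $M=\lfloor cn/\lg n\rfloor$ for a small constant $c>0$. Let $J$ be the largest power of two not exceeding $1/(900\varepsilon)$. Let $A$ be the least power of two that is at least $100\sqrt{M\ln(200JM)}$. For large $n$ we have $4\le A\le M\le J$.

The input has $J$ rows of $M$ cells, with $A$ bits in each cell. A cell is *occupied* if it contains a 1. The formula is the largest number of occupied cells in a row. To express it, take $k=\lg A+\lg J$, all $A_j=2$, $M_{\lg A}=M$, and all other $M_j=1$. Set $h_j=2^j$ for $j\le\lg A$ and $h_j=2^{j+1}$ otherwise. The graph has $O(M\lg A+\lg J)$ nodes, which is at most $n$ for small $c$. Also $H\le4MA+8JA\le12JA$.

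Under $\nu$, each bit is independently 1 with probability $1/A$. Under $\mu$, this probability is raised to $1/A+1/M$ in one uniformly chosen row. The derivative of $1-(1-p)^A$ lies in $[A/16,A]$ for $0\le p\le2/A$. So a cell in the chosen row is more likely to be occupied by an amount between $A/(16M)$ and $A/M$.

By Hoeffding's inequality, with probability at least $0.99$ the number of occupied cells in every suffix of every row is within $A/100$ of its mean (given the chosen row). In that event (2) holds. Two slots in the same row differ by at least 2 in $y$ and by at most 1 in $\Psi$. Two slots that differ in a digit above level $\lg A$ differ by more than $2A$ in $y$ and by at most $1+A+A/50$ in $\Psi$.

In the same event, the values of $F_k$ under $\nu$ and $\mu$ are at least $A/16-A/50>A/25$ apart, whereas $\varepsilon\,OPT\le36\varepsilon JA\le A/25$. The algorithm therefore recognizes each distribution with probability at least $0.65$.

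Reading a bit of the chosen row adds at most $2A/M^2$ to the divergence, by the $\chi^2$ bound. The chain rule and convexity over the choice of row give $KL(\nu\|\mu)\le2A\,q(\nu)/(JM^2)$. By (F1), at least $JM^2/(12A)$ probes are needed. Substituting the parameters and using $\lg n\le\lg(1/\varepsilon)$ gives the bound. □

### 3.6 Cycles and Relaxed Deadlines

Cycles of zero scaled cost are the obstacle to extending [8] to all graphs, but they do not increase the number of probes. For each scaled cost value, the edges of zero scaled cost can be handled by Dijkstra's algorithm, as in [11, 16]. This is valid for nondecreasing arrival functions and probes each edge at most once per value. A test with $\delta\le n$ then makes $O(mn/\delta)$ probes, and Lemma 2 gives $O(mn/\varepsilon)$ in total. So for $m=O(n)$, the probe complexity in Theorem 4 is the same for graphs with cycles.

Allowing the deadline to be exceeded by a prescribed factor, as in [3], does not help either. Append one edge after $t$ that maps every $\tau\le D$ to $D+1$ and adds a sufficiently large delay to every later $\tau$. With the new deadline $D+1$, any path that meets the relaxed deadline meets the original one. Every cost increases by one, which affects none of the estimates above.

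We have not determined the exact bounded-error complexity. In particular, Theorem 9 leaves open whether $m^{1+o(1)}$ probes suffice for each fixed $\varepsilon$.
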